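\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.95in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{The Exponential Transient Cost of a Shared Popularity Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many sales a trial-offer market can lose by showing the same purchase counts to $K$ consumer segments. Berbeglia, Berbeglia and Van Hentenryck proved that, under the average quality ranking, the long-run loss is at most a factor $K$. We show that the worst loss over finite horizons is exponential in $K$. We construct markets without position bias in which almost every consumer buys when the counts are hidden, while only about a fraction $2^{1-K}$ buy, up to a suitable horizon, when they are shown. The base $2$ is optimal. Under any static ranking, with any number of products and at any horizon, the loss is at most $\kappa^2 2^K$ times a polynomial in $K$, where $\kappa$ is the ratio of the largest to the smallest visibility. Large losses take time: over $T$ periods the loss is $O(\kappa K\log T)$, which is tight when $\kappa=1$ and $K^5\le T\le e^K$. Finally, the long-run gain from market segmentation, known to lie between $1$ and $K$, has no counterpart that is uniform in the horizon. With two segments and an outside option, it can be arbitrarily large or arbitrarily close to zero.
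\end{abstract}

\section{Introduction}

Many online platforms let consumers try a product before buying it, and display how often each product has been bought. When tastes agree, these counts lead consumers to products they will like. When tastes differ, the purchases of one group can lead another group astray.

\citet{BBV} measured this effect in a mixed multinomial logit model with $K$ consumer segments. They proved two tight bounds on the limiting purchase rate of the average quality ranking. Hiding the counts raises it by at most a factor $K$ (their Theorem~3). Giving each segment its own ranking and its own counts multiplies it by a factor between $1$ and $K$ (their Theorem~4). They note that the latter comparison is hard at finite times, and that their simulated markets had not reached the limit.

A firm operates for a finite time, so it is natural to ask how far these guarantees extend. With one segment, the signal never hurts the quality ranking at any time \citep{VH}. One might therefore expect the factor $K$ to hold at every horizon, perhaps up to a constant. It does not. The paper makes four contributions.

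\begin{enumerate}
\item It constructs markets with $K$ segments and $K$ products in which the signal divides expected sales over a finite horizon by a factor arbitrarily close to $2^{K-1}$. These markets have no position bias and no outside option.
\item It proves an upper bound that matches this up to a polynomial in $K$ when the visibility ratio is bounded. The bound holds for every static ranking and does not depend on the horizon, the number of products, the appeals or the qualities.
\item It bounds the loss over $T$ periods by $96\kappa K\ln(eT)$, and shows that this order is attained when $\kappa=1$ and $K^5\le T\le e^K$. For bounded $\kappa$, an exponential loss therefore requires a doubly exponential horizon.
\item It shows that, with two segments and an outside option, neither the segmented nor the aggregate policy is within any constant factor of the other at all horizons.
\end{enumerate}

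\noindent
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:signal} bounds the cost of the signal, Section~\ref{sec:seg} treats segmentation, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Related literature}\label{sec:lit}

The model goes back to \citet{Krumme}, who fitted it to the MusicLab experiment of \citet{Salganik}. For a single segment, \citet{Abeliuk} showed that social influence helps when the ranking is re-optimized in each period. \citet[Theorem~4.2]{VH} showed that, with no outside option, the expected purchase rate of the quality ranking is nondecreasing in time. \citet{Maldonado} studied the limiting market shares for nonlinear signals.

The closest work is \citet{BBV}, whose model and policies we use. Their tight example for the factor $K$ gives each segment one product that nobody else wants. Our lower bounds keep this structure, and add segments that begin to follow the signal at very different times. Their experiments also show the aggregate policy beating segmentation early on. Proposition~\ref{prop:seg} shows that this effect is unbounded. \citet{Zhu} relate heterogeneous trial-offer markets to mirror descent and prove convergence in two special cases. Those results concern equilibria and limits. We know of no earlier bound on the cost of the signal that holds at all horizons for $K\ge2$.

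The purchase process is a generalized P\'olya urn \citep{Pemantle}. Our upper bound splits purchases into spontaneous ones and copies of earlier ones. This is a standard device in reinforced branching processes \citep{DMM}, which are stochastic relatives of the selection--mutation model of \citet{Kingman}. Each stage of our lower bound resembles the swamping of a favored type by immigration \citep{Haldane}. The difficulty here is that there are $K$ sources of immigration, and each changes the fitnesses as it fades.

\section{The Model}\label{sec:model}

\paragraph{Motivation}
Consumers decide what to try from a product's appeal, position and past sales. They decide whether to buy from its quality alone. A segment with strong prior opinions ignores the counts until they become large, so different segments start to follow the crowd at different times. Limits hide this feature.

\paragraph{Formalization}
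There are $N$ products and $K$ segments. One consumer arrives in each period, from segment $k$ with probability $w_k$. Fix a static ranking and let $v_i>0$ be the visibility of the position of product $i$. Given the vector $d$ of past purchases, initially zero, a consumer of segment $k$ tries product $i$ with probability
\begin{equation}\label{eq:model}
\frac{v_i(a_{i,k}+d_i)}{z_k+\sum_j v_j(a_{j,k}+d_j)},
\end{equation}
and then buys it with probability $q_{i,k}\in[0,1]$. Here $a_{i,k}>0$ is an appeal and $z_k\ge0$ is the weight of the outside option. Let $\kappa=\max_i v_i/\min_i v_i$. After scaling $v$ and $z$ together, we assume $\max_i v_i=1$, so that $1/\kappa\le v_i\le1$. Define
\[
A_k=z_k+\sum_i v_ia_{i,k},\qquad \alpha_{ik}=\frac{v_ia_{i,k}}{A_k},\qquad
B_k=\sum_i w_kq_{i,k}\alpha_{ik},\qquad B=\sum_k B_k .
\]
Note that $\sum_i\alpha_{ik}\le1$. Segment $k$ starts to follow the signal when $\sum_i v_id_i$ reaches the order of $A_k$. If the signal is hidden, $d$ is replaced by $0$ in \eqref{eq:model} and each consumer buys with probability $B$. We assume $B>0$.

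\begin{definition}
Let $S(T)$ be the expected number of purchases in the first $T$ periods when the signal is shown. The \emph{cost of the signal} at horizon $T$ is $\Gamma(T)=BT/S(T)$.
\end{definition}

The \emph{average quality ranking} orders products by $\bar q_i=\sum_k w_kq_{i,k}$, with the best in the most visible position. It is called AQGSI when the global signal is shown and AQNSI when it is hidden. The segmented policy SQSSI shows segment $k$ the ranking by $q_{i,k}$ and only the purchases of segment $k$. We write $S_{\rm AQGSI}(T)$ for the expected sales of AQGSI, and similarly for the other policies. In the absence of ties, the two theorems of \citet{BBV} give
\begin{equation}\label{eq:known}
\lim_{T\to\infty}\frac{S_{\rm AQNSI}(T)}{S_{\rm AQGSI}(T)}\le K,\qquad
1\le\lim_{T\to\infty}\frac{S_{\rm SQSSI}(T)}{S_{\rm AQGSI}(T)}\le K .
\end{equation}
All our examples use the average quality ranking as the common ranking. All our upper bounds hold for every static ranking.

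\section{The Cost of the Popularity Signal}\label{sec:signal}

\subsection{An exponential lower bound}

\begin{theorem}\label{thm:lower}
For every $K\ge2$ and $\epsilon>0$, there are a horizon $T$ and a market with $K$ segments, $K$ products, equal visibilities and no outside option such that
\[
S_{\rm AQNSI}(T)\ge(1-\epsilon)T\qquad\text{and}\qquad S_{\rm AQGSI}(T)\le(2^{1-K}+\epsilon)T .
\]
\end{theorem}

\noindent
In this market, segment $k$ likes only product $k$. The weights are close to $\frac12,\frac14,\dots,2^{1-K},2^{1-K}$, and each segment but the last is slightly smaller than all later segments together. The segments start to follow the signal in this order.

When segment~1 starts, the others still buy their own products regardless of the counts. Together they outsell segment~1, so product~1 fades from view and half of the sales disappear. Then segment~2 starts to follow the signal, and the same thing happens to it. Each stage halves the sales. The product of highest average quality wins in the end, as \eqref{eq:known} requires, but it has been pushed so far down that all the later stages finish first.

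\subsection{A matching upper bound}

In a general market, the segments may share many products, and the purchases of one may amplify those of another. The next theorem shows that this cannot increase the exponential rate.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every market with positive visibilities and every static ranking. With probability at least $1/2$, the conditional probability of a purchase, given the past, is at least
\[
\frac{B}{C\kappa^2K^{75}2^K}
\]
in all periods simultaneously. In particular, $\Gamma(T)\le2C\kappa^2K^{75}2^K$ for all $T$.
\end{theorem}

\begin{corollary}
Fix $\kappa\ge1$. The supremum of $S_{\rm AQNSI}(T)/S_{\rm AQGSI}(T)$ over all horizons and all markets with $K$ segments and visibility ratio at most $\kappa$ is $2^{K+O(\log K)}$.
\end{corollary}

\noindent
We have not tried to optimize the polynomial factor. The proof assigns a level $\mu_k$ to each segment. Roughly, $\mu_k$ is the highest rate at which a noticeable share of past purchases is being copied, just after segment $k$ has started to follow the signal. The main lemma says that sales can collapse far below $\mu_j$ only if the levels of the later segments add up to nearly $\mu_j$. Going backwards from a collapse, the sum of the levels can then at most about double with each segment.

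Some dependence on $\kappa$ is necessary, although \eqref{eq:known} has none.

\begin{proposition}\label{prop:kappa}
For every $\kappa\ge2$, there are a horizon $T$ and a market with two segments, two products and visibility ratio $\kappa$ in which the average quality ranking has $\Gamma(T)\ge\kappa/4$.
\end{proposition}

\subsection{The role of the horizon}

The horizon in Theorem~\ref{thm:lower} is very long, and it has to be.

\begin{theorem}\label{thm:horizon}
For every market with positive visibilities, every static ranking and every $T\ge1$,
\[
\Gamma(T)\le96\,\kappa K\ln(eT).
\]
\end{theorem}

\begin{proposition}\label{prop:horizon}
There is an absolute constant $c>0$ such that, whenever $K\ge2$ and $K^5\le T\le e^K$, some market with $K$ segments and equal visibilities has $\Gamma(T)\ge cK\ln T$.
\end{proposition}

\noindent
In this range, the worst cost without position bias is thus $\Theta(K\log T)$. It is already quadratic in $K$ at $T=\lfloor e^K\rfloor$.

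\section{Market Segmentation over a Finite Horizon}\label{sec:seg}

The first bound in \eqref{eq:known} holds at all horizons once $K$ is replaced by a larger function of $K$ and $\kappa$. No such repair is possible for the second.

\begin{proposition}\label{prop:seg}
Over all horizons $T$ and all markets with two segments, at most two products, equal visibilities and outside options allowed, the ratio $S_{\rm SQSSI}(T)/S_{\rm AQGSI}(T)$ has infimum $0$ and supremum $\infty$.
\end{proposition}

\noindent
Both examples have a small segment that always buys and a large segment that needs social proof. If they like the same product, the small segment supplies that proof and segmentation withholds it. If they like different products, the small segment drowns out the first purchases of the large one, and segmentation prevents this.

\section{Conclusions and Future Research}\label{sec:concl}

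For bounded position bias, the worst cost of a shared popularity signal is linear in the number of segments in the limit and exponential on the way to it, with base exactly $2$. The gap comes from differences in how readily segments follow the crowd, which play no part in the limit. For a platform, Theorem~\ref{thm:horizon} is the reassuring side of this picture: the factor $K$ can be exceeded only by a factor of order $\kappa\log T$.

Three questions remain open. We do not know whether the worst cost without position bias is $O(2^K)$. The dependence on $\kappa$ lies between linear and quadratic. Finally, we have not determined the worst cost at each given horizon beyond $e^K$.

\section*{Appendix: Proofs}

\subsection*{A. The examples}

For fixed $T$ and fixed rankings, expected sales are continuous in the parameters as long as every $A_k$ is positive. They also converge when $A_k\to\infty$ with the $\alpha_{ik}$ fixed. In that limit, segment $k$ \emph{ignores the signal}. We may therefore use zero appeals and segments that ignore the signal, and perturb the market once $T$ has been chosen.

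Let $d_i[n]$ be the number of purchases of product $i$ among the first $n$ purchases. The sales of $i$ in $T$ periods are at most $d_i[T]$.

\begin{lemma}\label{lem:product}
Suppose that all visibilities equal $1$ and that only segment $k$ buys product $i$. Suppose also that, for each $m<n$, the purchase probability is at least $\beta(m)>0$ in every state with $m$ purchases. Then
\[
\E\, d_i[n]\le a_{i,k}\prod_{m=0}^{n-1}\Big(1+\frac{w_k}{(A_k+m)\beta(m)}\Big).
\]
\end{lemma}

\begin{proof}
Given the past, purchase $m+1$ is of product $i$ with probability at most $w_k(a_{i,k}+d_i[m])/((A_k+m)\beta(m))$. Apply this repeatedly to $\E(a_{i,k}+d_i[m])$.
\end{proof}

A market is \emph{diagonal} if $N=K$, $v_i=1$, $z_k=0$, $q_{k,k}=1$, $a_{k,k}=A_k$, and all other qualities and appeals are zero. Then $B=1$, and after $n$ purchases product $k$ is bought with probability $w_k(A_k+d_k)/(A_k+n)$.

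\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\delta\le1/4$, with $1/\delta$ an integer, so that $w_K:=(2-\delta)^{1-K}<2^{1-K}+\epsilon/2$. For $k<K$, put $w_k=(1-\delta)\sum_{l>k}w_l$. These weights are distinct and sum to $1$. Take a diagonal market with integers
\[
1=A_1\le t_1\le A_2\le\dots\le t_{K-1}\le A_K,\qquad A_{k+1}=t_k/\delta,\qquad T=t_{K-1}.
\]
The integer ratios $t_k/A_k$ are chosen below.

Fix $k<K$. After $n<t_k$ purchases, the purchase probability is at least
\[
\sum_{l>k}\frac{w_lA_l}{A_l+n}\ge\frac1{1+\delta}\sum_{l>k}w_l=\frac{w_k}{1-\delta^2}.
\]
After $n<T$ purchases, it is at least $w_K/(1+\delta)\ge2^{-K}$. We also have $\sum_{n<t_k}(A_k+n)^{-1}\le1+\ln(2t_k/A_k)$ and $1+2^K/n\le(1+1/n)^{2^K}$. Lemma~\ref{lem:product} gives
\[
\E\, d_k[T]\le eA_k\Big(\frac{2t_k}{A_k}\Big)^{1-\delta^2}\Big(\frac T{t_k}\Big)^{2^K}
\le6T\Big(\frac{A_k}{t_k}\Big)^{\delta^2}\Big(\frac T{t_k}\Big)^{2^K}.
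\]
The ratio $T/t_k$ depends only on $\delta$ and the ratios $t_l/A_l$ with $l>k$. For $k=K-1,\dots,1$ in turn, choose $t_k/A_k$ so large that the right side is at most $\epsilon T/(2K)$. Product $K$ sells at most $w_KT$ in expectation. Total expected sales are therefore less than $(2^{1-K}+\epsilon)T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Let $w_1=w_2=1/2$, $q_{1,1}=1$, $q_{2,2}=1/2$ and $q_{1,2}=q_{2,1}=0$. The average quality ranking gives $v_1=1$ and $v_2=1/\kappa$. Segment~1 ignores the signal and tries product~1 with probability $2/\kappa$. Segment~2 has $a_{2,2}=1$ and $a_{1,2}=z_2=0$. Thus $B=1/4+1/\kappa$.

Product~1 is bought with probability $1/\kappa$, independently in each period. Consider the event that $d_1\ge t/(2\kappa)$ after every period $t\ge t_0$. Its probability tends to $1$ as $t_0\to\infty$. While this inequality holds, product~2 is bought with probability
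\[
\frac{1+d_2}{4(1+d_2+\kappa d_1)}\le\frac{1+d_2}{2t}.
\]
For fixed $t_0$, this event therefore contributes $O(\sqrt T)$ to the expected sales of product~2. Hence $S(T)=T/\kappa+o(T)$, and $\Gamma(T)\to1+\kappa/4$. Fix a large $T$ and perturb.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
A market with all qualities equal to $1$ has $\Gamma=1$, so by reducing $c$ we may assume that $K$ is large. Put
\[
m=\lfloor K/2\rfloor,\quad w=\frac1{m+4},\quad L=\Big\lfloor\frac{\ln T}3\Big\rfloor,\quad A=2\Big\lceil\frac{32wT}{L^2}\Big\rceil,\quad n^*=AL .
\]
Then $L\le m$, $A\ge T^{3/4}\ge\max(m^3,e^L)$ and $n^*=O(wT/L)$. Take a diagonal market with $m$ segments of weight $w$ and $A_k=1$, and $m$ segments of weight $4w/m$ and $A_k=A$. If $K$ is odd, split one segment into two identical halves.

Let $Y[n]$ count the purchases by the first group among the first $n$. Lemma~\ref{lem:product} with $\beta(n)=4wA/(A+n)$ gives
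\[
\E\, Y[n^*]\le m\exp\sum_{n<n^*}\Big(\frac1{4(1+n)}+\frac1{4A}\Big)\le m(en^*)^{1/4}e^{L/4}\le2m\sqrt{n^*}.
\]
So $\Pr(Y[n^*]>A)\le2\sqrt L\,A^{-1/6}=O(1/L)$.

After $n$ purchases, the purchase probability is at most
\[
w\,\frac{m+Y[n]}{1+n}+4w\,\frac{A+n/m}{A+n}.
\]
This is at most $6w$ if $n\ge m$. It is at most $16w/L$ if $n\ge n^*/2$ and $Y[n]\le A$. A binomial variable with parameters $T$ and $16w/L$ has mean at most $n^*/4$. By Chebyshev's inequality, it reaches $n^*/2$ with probability at most $4/n^*$. The market therefore reaches $n^*$ purchases within $T$ periods with probability $O(1/L)$. It follows that $S(T)\le n^*+6wT\cdot O(1/L)=O(T/(KL))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seg}]
Let $m\ge3$ be an integer, $w_1=1-1/m$ and $w_2=1/m$.

For the infimum, take one product, of quality $1$ for both segments. Let $a_{1,1}=0$, $z_1=1$, $a_{1,2}=1$, $z_2=0$ and $T=2m$. Under SQSSI only segment~2 buys, so expected sales are $2$. Under AQGSI there is a purchase in the first $m$ periods with probability at least $1/2$. After it, every consumer buys with probability at least $1/2$. Expected sales are at least $m/4$.

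For the supremum, take two products, with $q_{i,k}=1$ if $i=k$ and $0$ otherwise. Segment~2 ignores the signal and always tries product~2. Let $a_{1,1}=1$, $a_{2,1}=0$, $z_1=A-1$ and $T=32\lceil A\ln A\rceil$, where $A$ is a large integer. Under SQSSI, the expected time to sell $A$ units of product~1 is at most $\sum_{d<A}4A/(1+d)\le T/4$. Afterwards, each period has a purchase with probability at least $1/4$. Markov's inequality gives $S_{\rm SQSSI}(T)\ge T/16$. Under AQGSI, Lemma~\ref{lem:product} with $\beta=1/m$ gives $\E\,d_1[T]\le(1+T/A)^m$, which is $o(T)$ as $A\to\infty$. So $S_{\rm AQGSI}(T)\le2T/m$ for large $A$.
\end{proof}

\subsection*{B. The bound in terms of the horizon}

Put $b=B/(4K)$. The first purchase is of product $i$ by segment $k$ with probability $w_kq_{i,k}\alpha_{ik}/B$, independently of when it occurs. Call it \emph{good} if $w_kq_{i,k}\ge b$ and $B_k\ge b$. For each $k$, the outcomes that are not good have total probability at most $b/B$. So the first purchase is good with probability at least $3/4$.

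\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Condition on a good first purchase by segment $k$, and let $G=\{i:w_kq_{i,k}\ge b/2\}$. The first product bought lies in $G$, and $\sum_{i\in G}w_kq_{i,k}\alpha_{ik}\ge b/2$. Suppose there have been fewer than $n$ purchases, $y$ of them in $G$. The next consumer buys from $G$ with probability at least
\[
\frac b2\cdot\frac{A_k+y/\kappa}{A_k+n}\ge\frac{by}{2\kappa n}.
\]
The conditional expected time of the $n$th purchase is thus at most
\[
\frac1B+\frac{2\kappa n}b\sum_{y=1}^{n-1}\frac1y\le\frac{9\kappa Kn\ln(en)}B .
\]
Let $x=BT/(18\kappa K\ln(eT))$. If $x\ge1$, take $n=\lfloor x\rfloor$. Markov's inequality gives $S(T)\ge\frac34\cdot\frac12\cdot n\ge3x/16$. If $x<1$, then $S(T)\ge1-e^{-BT}\ge\frac12\min(1,BT)\ge x/2$. In both cases $\Gamma(T)\le96\kappa K\ln(eT)$.
\end{proof}

\subsection*{C. Proof of Theorem~\ref{thm:upper}}

All constants implied by $O(\cdot)$ are absolute.

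\paragraph{Tokens}
Put $g_{ik}=w_kv_iq_{i,k}$. For $u\ge0$, define
\[
\theta_k(u)=\frac{A_k}{A_k+u},\qquad s_{ik}(u)=\theta_k(u)\alpha_{ik}g_{ik},\qquad f_i(u)=\sum_k(1-\theta_k(u))g_{ik}.
\]
A \emph{class} is a pair $c=(i,k)$, and we write $f_c=f_i$. The functions $f_c(u)$ and $us_c(u)$ are nondecreasing, while $f_c(u)/u$ and $s_c(u)$ are nonincreasing.

Represent each purchase of product $i$ by a \emph{token} of mass $v_i$. From now on, step $n$ means the state after $n$ purchases. Let $D_n$ be the total mass, $\Delta_n=D_{n+1}-D_n\le1$ and $\tau_n=\Delta_n/D_{n+1}$. Then
\begin{equation}\label{eq:tau}
1-\tau_n=\frac{D_n}{D_{n+1}},\qquad\frac{\tau_n}{D_n}=\frac1{D_n}-\frac1{D_{n+1}}.
\end{equation}
The \emph{share} of a set of tokens is its mass divided by $D_n$. If product $i$ has share $x_i$, then by \eqref{eq:model} the probability $P_i$ that a consumer buys it satisfies
\[
v_iP_i=\sum_k s_{ik}(D_n)+f_i(D_n)x_i .
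\]
We can therefore generate the next token from \emph{sources}. Each class $c$ has a \emph{seed} source of rate $s_c(D_n)$. Each token of product $i$ is a source of rate $f_i(D_n)v_i/D_n$. A source for product $i$ is selected with probability proportional to its rate divided by $v_i$, and the new token inherits its class. The first token has the class given by its product and its buyer.

The total rate $R_n=\sum_i v_iP_i$ is at most the purchase probability, so it suffices to bound $R_n$ from below. The monotonicity properties above show that
\begin{equation}\label{eq:mono}
D_nR_n\text{ is nondecreasing in }n .
\end{equation}
If the first purchase is good, then $D_1\ge1/\kappa$ and $R_1\ge b/\kappa$. In that case
\begin{equation}\label{eq:start}
R_n\ge b/(\kappa^2D_n)\qquad(n\ge1).
\end{equation}

Let $\chi_n$ be the indicator of an event concerning token $n+1$. Its \emph{frequency} is $\pi_n=\E[\Delta_n\chi_n\mid\text{past}]/\E[\Delta_n\mid\text{past}]$. The event that the token comes from a given set of sources has frequency equal to their total rate divided by $R_n$.

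\paragraph{Parameters}
Set
\[
\delta=\frac1{4K},\quad\eta=\frac1{100K^2},\quad\varepsilon=\eta^3,\quad\nu=\eta^4,\quad u_0=C_0K^{32},\quad\lambda^*=\frac b{2\kappa^2u_0^2},
\]
where $C_0$ is a large absolute constant. Number the segments so that $A_1\le\dots\le A_K$, and put $u_k=\max(u_0,A_k/\eta)$ for $k\ge1$. For $0\le k\le K$, let $n_k$ be the first step with $D_n\ge u_k$.

Let $M=\lfloor(K+2)\ln2/\eta\rfloor=O(K^3)$. Draw $\omega$ uniformly from $[0,1]$, independently of the market, and define the grid
\[
\Lambda=\{\lambda^*e^{-(l+\omega)\eta}:l=0,\dots,M\}.
\]
Write $\lambda_{\min}$ and $\lambda_{\max}$ for its extreme points. For $k\ge1$, let $\mu_k$ be the smallest $\mu\in\Lambda$ such that the tokens with $f_c(u_k)\ge\mu$ have share less than $\varepsilon$ at step $n_k$. If there is no such $\mu$, put $\mu_k=e^\eta\lambda_{\max}$. Also put $\mu_0=e^\eta\lambda_{\max}$.

\paragraph{Marking}
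We make the following construction for every $j\in\{0,\dots,K\}$ and $\lambda\in\Lambda$. A class $(i,k)$ is \emph{late} if $k>j$. Let $\gamma_c(u)=1-f_c(u)/\lambda$. Class $c$ is \emph{weak} at $u$ if $\gamma_c(u)>0$, and \emph{strong} otherwise. At step $n$ these terms refer to $u=D_n$. A strong class stays strong. If $(i,k)$ is weak at $u$, then $(1-\theta_k(u))g_{ik}<\lambda$. Hence, for each $k$,
\begin{equation}\label{eq:seed}
\sum_{i:\,(i,k)\text{ weak at }u}s_{ik}(u)/\lambda\le A_k/u .
\end{equation}

No token is marked at step $n_j$. For $n\ge n_j$, if token $n+1$ comes from the seed of a late class or from a marked token, we \emph{mark} it with probability $\min(1,R_n/\lambda)$. Let $x_{c,n}$ be the share of marked tokens of a late class $c$. The indicator $\chi_{c,n}$ that the next token is marked and of class $c$ has frequency
\begin{equation}\label{eq:freq}
\pi_{c,n}=\frac{s_c(D_n)+f_c(D_n)x_{c,n}}{\max(R_n,\lambda)}.
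\end{equation}
For a set $\cS$ of late classes, define the \emph{shortfall}
\[
\varphi_\cS(n)=\sum_{c\in\cS\text{ weak at }D_n}\big(\gamma_c(D_n)x_{c,n}-s_c(D_n)/\lambda\big).
\]
It measures how far the weak marked tokens, helped by their seeds, are from reproducing at rate $\lambda$. The marking is designed to keep the accumulated shortfall small.

We compare $x_{c,n}$ with the solution of
\[
u\zeta_c'(u)=s_c(u)/\lambda-\gamma_c(u)\zeta_c(u),\qquad\zeta_c(u_j)=0 .
\]
Let $V_c(t)$ be the integral of $(-\zeta_c')^+$ over those $u\in[u_j,t]$ at which $c$ is weak.

\begin{lemma}\label{lem:ode}
Let $c=(i,k)$ be late.
\begin{enumerate}
\item[(a)] $V_c(t)\le\alpha_c\min(1,g_c/\lambda)\,t/A_k$.
\item[(b)] If $f_c(u_k)\le\mu\le(1-\delta)\lambda$, then $V_c(\infty)\le(1+\eta)\alpha_c\mu/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $g_c>0$, since otherwise $\zeta_c=0$. On the interval where $c$ is weak, put
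\[
U(u)=(A_k+u)(\lambda-f_c(u)),\qquad x^*(u)=\frac{s_c(u)}{\lambda-f_c(u)}=\frac{\alpha_cg_cA_k}{U(u)} .
\]
Then $u\zeta_c'=\gamma_c(x^*-\zeta_c)$. The function $(\zeta_c-x^*)^+$ vanishes at $u_j$, and its derivative is at most $(-{x^*}')^+-(-\zeta_c')^+$ almost everywhere. So $V_c(\infty)$ is at most the total decrease of $x^*$.

(a) We have
\[
U(u)=\lambda(A_k+u)-g_cu-(A_k+u)\sum_{l\ne k}(1-\theta_l(u))g_{il}.
\]
If $g_c>\lambda$, then $U$ decreases, $x^*$ increases and $V_c=0$. In all cases, $\zeta_c(u)\le\sup_{u'\le u}x^*(u')\le\alpha_cg_c/(\lambda\gamma_c(u))$. This gives $-u\zeta_c'\le(1-\theta_k(u))\alpha_cg_c/\lambda\le\alpha_cg_cu/(\lambda A_k)$, and (a) follows.

(b) Differentiating twice gives
\[
(A_k+u)^3U''(u)=2\sum_l g_{il}A_l(A_k-A_l)\Big(\frac{A_k+u}{A_l+u}\Big)^3 .
\]
Every term on the right is nonincreasing in $u$, whatever the sign of $A_k-A_l$. So $U''$ can change sign only from positive to negative, and $\{u\ge0:U'(u)>0\}$ is an interval. Since $U(u_k)\ge\delta\lambda A_k/\eta>U(0)$, this interval is nonempty and its left endpoint $\hat u$ is less than $u_k$. The total decrease of $x^*$ is therefore at most $x^*(\hat u)$.

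The function $F=f_c+\theta_kg_c$ is nondecreasing. Also $\theta_k(u_k)g_c\le\eta(1-\theta_k(u_k))g_c\le\eta\mu$. Hence $F(\hat u)\le(1+\eta)\mu<\lambda$. At $\hat u$, using $\theta_kg_c\le F$, we get
\[
x^*=\alpha_c\,\frac{\theta_kg_c}{\lambda-F+\theta_kg_c}\le\alpha_c\frac F\lambda .\qedhere
\]
\end{proof}

The next lemma controls the randomness. The random grid is what makes part (b) independent of the number of products and of the horizon.

\begin{lemma}\label{lem:noise}
\begin{enumerate}
\item[(a)] For indicators $\chi_n$ with frequencies $\pi_n$, the \emph{noise} $\sup_m\big|\sum_{n_j\le n<m}\tau_n(\chi_n-\pi_n)\big|$ has expectation at most $4/\sqrt{u_0}$.
\item[(b)] Let $\cS$ be a set of late classes that depends at most on $\omega$. There is a random variable $e_\cS\ge0$ such that, for all $t$,
\[
\sum_{n\ge n_j:\ D_{n+1}\le t}\tau_n\varphi_\cS(n)^+\le\sum_{c\in\cS}V_c(t)+e_\cS .
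\]
The average of $e_\cS$ over $\lambda\in\Lambda$ has expectation $O(1/\sqrt{u_0})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:tau}, replacing $\tau_n$ by $\Delta_n/D_n$ changes each sum by at most $1/u_0$. The new sums form a martingale with second moment at most $\E\sum_{n\ge n_j}\Delta_n^2/D_n^2\le2/u_0$. Apply Doob's inequality.

(b) \emph{Comparison with $\zeta_c$.} For $u\in[D_n,D_{n+1})$ with $n\ge n_j$, put $\chi_c(u)=\chi_{c,n}$ and $\pi_c(u)=\pi_{c,n}$. Set both to zero for $u<D_{n_j}$. Let $x_c(u)=u^{-1}\int_0^u\chi_c$, so that $x_c(D_n)=x_{c,n}$. By \eqref{eq:freq} and monotonicity, $D_n\pi_c(u)\le u(s_c(u)+f_c(u)x_c(u))/\lambda$. Since $u-D_n\le1$,
\[
ux_c'=\chi_c-x_c\le s_c/\lambda-\gamma_cx_c+\xi_c,\qquad\text{where }\xi_c=\chi_c-\pi_c+\pi_c/u .
\]
Fix $t\ge u_j$. If $c\in\cS$ is weak at $t$, define for $u_j\le u\le t$
\[
\psi_c(u)=\gamma_c(t)\exp\Big(-\int_u^t\gamma_c(u')\frac{du'}{u'}\Big).
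\]
For all other classes, put $\psi_c=0$. Integrating the differential inequality gives
\begin{equation}\label{eq:compare}
\sum_{c\in\cS\text{ weak at }t}\big(\gamma_c(t)x_c(t)-s_c(t)/\lambda\big)\le\sum_{c\in\cS\text{ weak at }t}(-t\zeta_c'(t))^++|\mathcal E(t)|,
\end{equation}
where $\mathcal E(t)=\int_{u_j}^t\sum_c\psi_c\xi_c\,du/u$.

Let $t\in[D_n,D_{n+1})$ and let $c$ be weak at $D_n$. Then $\gamma_c(t)^+\ge\gamma_c(D_n)-1/D_n$, $x_c(t)\ge(1-1/D_n)x_{c,n}$ and $s_c(t)\le s_c(D_n)$. So $\varphi_\cS(n)$ exceeds the left side of \eqref{eq:compare} by at most $2/D_n$. Since $\tau_n\le\int_{D_n}^{D_{n+1}}dt/t$, the inequality in (b) holds with
\[
e_\cS=\frac2{u_0}+\int_{u_j}^\infty|\mathcal E(t)|\frac{dt}t .
\]

\emph{The size of $\mathcal E(t)$.} For $p=1,2$, put $I_p=\int_{u_j}^t\sum_c\psi_c^p(\chi_c+\pi_c)\,du/u^2$. Given $\lambda$, the sum
\[
W=\sum_{n\ge n_j:\ D_n<t}\frac{\Delta_n}{D_n}\sum_c\psi_c(D_n)(\chi_{c,n}-\pi_{c,n})
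\]
is a sum of martingale differences. The function $\psi_c$ is nondecreasing and at most $1$, and $\psi_c(u)/u$ is nonincreasing. Hence, for $u\le t$ in $[D_n,D_{n+1})$,
\[
0\le\psi_c(D_n)/D_n-\psi_c(u)/u\le2\psi_c(u)/u^2 .
\]
Also $(\sum_c\psi_c(\chi_c-\pi_c))^2\le\sum_c\psi_c^2(\chi_c+\pi_c)$, because $\sum_c\chi_c\le1$ and $\sum_c\pi_c\le1$. Treating separately the one token that straddles $t$, we obtain
\[
|\mathcal E(t)-W|\le3I_1+2/t,\qquad\E W^2\le4\E I_2+4/t^2 .
\]

Now let $\lambda$ be a uniformly random point of $\Lambda$. Then $\ln\lambda$ is uniform on an interval of length at least $1$. So $\gamma=\gamma_c(t)$ has density at most $2$ on $(0,1/2]$. With $L=\ln(t/u)$, we have $\psi_c(u)\le\gamma^+e^{-\gamma L}$, and
\[
\E_\lambda\big[(\gamma^+e^{-\gamma L})^p\big]\le2\int_0^{1/2}\gamma^pe^{-p\gamma L}d\gamma+e^{-L/2}=O\big((1+L)^{-p-1}\big).
\]
Moreover, $\chi_c$ and $\pi_c$ are at most the indicator and the frequency of the event that the token has class $c$, marked or not. These upper bounds are independent of $\lambda$, and each sums to $1$ over $c$. Therefore
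\[
\E I_p=O\Big(\int_{u_j}^t\frac{du}{u^2(1+\ln(t/u))^{p+1}}\Big)=O\Big(\frac1{u_j(1+\ln(t/u_j))^{p+1}}\Big),
\]
where we used $1+\ln(t/u_j)\le(1+\ln(t/u))(1+\ln(u/u_j))$. It follows that
\[
\E|\mathcal E(t)|=O\big(u_j^{-1/2}(1+\ln(t/u_j))^{-3/2}+1/t\big).
\]
The integral of this against $dt/t$ over $[u_j,\infty)$ is $O(1/\sqrt{u_0})$.
\end{proof}

\paragraph{The good event}
For $k>j$ and $\mu\in\Lambda$, split the classes of segment $k$ into
\[
\mathcal L_{k,\mu}=\{(i,k):f_i(u_k)<\mu\}\qquad\text{and}\qquad\mathcal H_{k,\mu}=\{(i,k):f_i(u_k)\ge\mu\}.
\]
For all $j,\lambda,k,\mu$, consider the variables $e_\cS$ of these two sets. Consider also the noises of the following three events for token $n+1$, with weakness evaluated at $D_n$:
\begin{itemize}
\item it is strong;
\item it is weak and unmarked;
\item it is weak, marked and in $\mathcal H_{k,\mu}$.
\end{itemize}
There are $O(K^2M^2)=O(K^8)$ variables in all. By Lemma~\ref{lem:noise}, their sum has expectation $O(K^8/\sqrt{u_0})$, which is at most $\nu/4$ if $C_0$ is large. With probability at least $1/2$, all of them are at most $\nu$ and the first purchase is good. The rest of the proof is deterministic and takes place on this event.

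\begin{lemma}\label{lem:main}
Let $0\le j\le K$, $n\ge n_j$ and $\lambda\in\Lambda$. If $\lambda<\mu_j$ and $R_n<\eta^5\lambda$, then
\[
\sum_{k>j:\ n_k\le n}\mu_k>(1-\delta)\lambda .
\]
\end{lemma}

\begin{proof}
Suppose that the sum is at most $(1-\delta)\lambda$, and use the marking for $(j,\lambda)$. At step $m$, let $h_m$ be the share of strong tokens and $y_m$ the share of weak unmarked tokens. Let $\varphi(m)$ be the shortfall of the set of all late classes. Define
\[
r_m=\Big(1-\frac\lambda{R_m}\Big)^+,\qquad\Pi_m=\prod_{n_j\le l<m}(1-\tau_lr_l),\qquad
J_m=\sum_{n_j\le l<m}\tau_l\Big(\varphi(l)^++\sum_{1\le k\le j}\frac{A_k}{D_l}\Big).
\]

\emph{Step 1: the evolution of $h$ and $y$.} The sources of strong classes have total rate at least $\lambda h_m$. The seeds and marked tokens of weak late classes have total rate $\lambda(1-h_m-y_m-\varphi(m))$. Hence
\begin{equation}\label{eq:rate}
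R_m\ge\lambda h_m,\qquad R_m\ge\lambda(1-y_m-\varphi(m)).
\end{equation}
Strong tokens arrive with frequency at least $\lambda h_m/R_m\ge(1-r_m)h_m$.

Let $\pi$ be the frequency of weak unmarked tokens. If $R_m\ge\lambda$, such tokens come only from weak unmarked tokens and from weak seeds of segments $k\le j$. By \eqref{eq:seed}, $\pi\le(1-r_m)y_m+\sum_{k\le j}A_k/D_m$. If $R_m<\lambda$, then $r_m=0$, and \eqref{eq:freq} gives $1-\pi\ge h_m+(1-h_m-y_m-\varphi(m))$. So $\pi\le y_m+\varphi(m)$.

With $\chi$ the relevant indicator in each case, we have $h_{m+1}\ge h_m+\tau_m(\chi-h_m)$ and $y_{m+1}\le y_m+\tau_m(\chi-y_m)$, because strong classes stay strong. Unroll these recursions. The noise increments receive monotone weights in $[0,1]$, so by summation by parts they contribute at most $2\nu$. Thus
\begin{equation}\label{eq:hy}
h_m\ge h_{n_j}\Pi_m-2\nu,\qquad y_m\le\Pi_m+J_m+2\nu .
\end{equation}

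\emph{Step 2: $J_n\le1-\delta/2$.} The positive part is subadditive, so we bound the contribution of each segment $k$ separately.

If $k\le j$, the contribution is at most $A_k/u_j\le\eta$ by \eqref{eq:tau}.

Suppose $k>j$ and $n_k>n$. Then $D_n<u_k=A_k/\eta$, so $\theta_k(D_n)\ge\eta/2$ and $\sum_i\alpha_{ik}g_{ik}\le2R_n/\eta$. By Lemmas~\ref{lem:ode}(a) and~\ref{lem:noise}(b), the contribution is at most $2R_n/(\eta^2\lambda)+2\nu\le\eta$.

Suppose $k>j$ and $n_k\le n$. Then $\mu_k\le(1-\delta)\lambda$, and in particular $\mu_k\in\Lambda$. By Lemmas~\ref{lem:ode}(b) and~\ref{lem:noise}(b), the set $\mathcal L_{k,\mu_k}$ contributes at most $\mu_k/\lambda+\eta+\nu$. The tokens of $\mathcal H=\mathcal H_{k,\mu_k}$ have share less than $\varepsilon$ at step $n_k$. We split the steps $m\ge n_j$ into three ranges.
\begin{itemize}
\item Steps with $D_{m+1}\le\eta^2u_k$ exist only if $u_k=A_k/\eta$. By Lemmas~\ref{lem:ode}(a) and~\ref{lem:noise}(b), they contribute at most $\eta+\nu$.
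\item At the other steps $m<n_k$, we have $\varphi_{\mathcal H}(m)\le2\varepsilon u_k/D_m$ and $D_m\ge\eta^2u_k/2$. By \eqref{eq:tau}, they contribute at most $4\varepsilon/\eta^2=4\eta$.
\item For $m\ge n_k$, let $x_m$ be the share of weak marked tokens of $\mathcal H$. By \eqref{eq:freq}, such tokens arrive with frequency at most $x_m-\varphi_{\mathcal H}(m)$. Summing $x_{m+1}\le x_m+\tau_m(\chi-x_m)$ gives $\sum_{n_k\le m<n}\tau_m\varphi_{\mathcal H}(m)\le\varepsilon+2\nu$. By \eqref{eq:seed}, $\varphi_{\mathcal H}(m)^+\le\varphi_{\mathcal H}(m)+A_k/D_m$. These steps therefore contribute at most $\varepsilon+2\nu+\eta$.
\end{itemize}
In total, such a segment contributes at most $\mu_k/\lambda+8\eta$. Hence $J_n\le1-\delta+8K\eta\le1-\delta/2$.

\emph{Step 3: the contradiction.} Let $m_0$ be the first step at or after $n_j$ with $D_{m_0}\ge\eta D_n$. By \eqref{eq:mono}, $R_m<\nu\lambda$ for $m_0\le m\le n$. We claim that $m_0>n_j$ and $\Pi_{m_0}\le3\eta$.

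If $j\ge1$, then $\lambda<\mu_j$ gives $h_{n_j}\ge\varepsilon$, while $h_{m_0}<\nu$ by \eqref{eq:rate}. So $m_0>n_j$, and \eqref{eq:hy} gives $\Pi_{m_0}\le3\nu/\varepsilon=3\eta$.

If $j=0$, then \eqref{eq:start} gives $R_m\ge2\lambda^*\ge2\lambda$ whenever $D_m\le u_0^2$. So $D_{m_0}>u_0^2$ and $m_0>n_0$. For $m\ge n_0$ with $D_m\le u_0^2$, we have $1-\tau_mr_m\le1-\tau_m/2\le(1-\tau_m)^{1/4}$. By \eqref{eq:tau}, $\Pi_{m_0}\le(2/u_0)^{1/4}\le3\eta$. This proves the claim.

Since $m_0>n_j$, we have $D_{m_0}\le2\eta D_n$. For $m_0\le m\le n$, inequalities \eqref{eq:rate} and \eqref{eq:hy} give
\[
\varphi(m)\ge1-y_m-\nu\ge1-J_m-3\eta-3\nu\ge Q_m,\qquad\text{where }Q_m=1-J_m-\delta/4 .
\]
Therefore $Q_{m+1}\le Q_m-\tau_m\varphi(m)^+\le(1-\tau_m)Q_m$. By \eqref{eq:tau}, $Q_n\le D_{m_0}/D_n\le2\eta<\delta/4$. This contradicts Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
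Work on the good event, and suppose that $R_n<\eta^5\lambda_{\min}$ for some $n\ge n_0$. Let $\ell$ be the largest index with $n_\ell\le n$. Put $H_j=\sum_{j<k\le\ell}\mu_k$ for $-1\le j\le\ell$.

Let $0\le j\le\ell$. Either $\mu_j=\lambda_{\min}$, or Lemma~\ref{lem:main} applies with $\lambda=e^{-\eta}\mu_j$. In the second case, $\mu_j\le e^\eta H_j/(1-\delta)\le(1+2\delta)H_j$. In both cases,
\[
H_{j-1}+\lambda_{\min}\le(2+2\delta)(H_j+\lambda_{\min}).
\]
Since $H_\ell=0$, we obtain
\[
\mu_0\le H_{-1}\le(2+2\delta)^{K+1}\lambda_{\min}<2^{K+2}\lambda_{\min}.
\]
But $\mu_0=e^{(M+1)\eta}\lambda_{\min}>2^{K+2}\lambda_{\min}$, a contradiction.

Hence, for all $n\ge n_0$,
\[
R_n\ge\eta^5\lambda_{\min}\ge\frac{\eta^5\lambda^*}{2^{K+3}}=\frac{\eta^5B}{2^{K+6}K\kappa^2u_0^2}\ge\frac B{C\kappa^2K^{75}2^K}
\]
for a suitable absolute constant $C$. For $1\le n<n_0$, inequality \eqref{eq:start} gives $R_n\ge2\lambda^*$. Before the first purchase, the purchase probability is $B$. The bound thus holds in every period on an event of probability at least $1/2$. Summing expectations over $T$ periods gives the bound on $\Gamma(T)$.
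\end{proof}

\end{document}
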